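\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\im}{\operatorname{im}}

\title{\LARGE \bf Control refinement for discrete-time linear DAE systems:\\ A direct proof via matching steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller for a linear system of difference algebraic equations (DAE) is often easier to design on an abstract model than on the concrete one. Suppose that the concrete model simulates the abstract one with precision $\varepsilon\geq0$, and that every concrete initial state is related to an abstract initial state. Chen (2017) showed, for regular, reachable and observable models, that every well-posed abstract controller can be refined to a well-posed concrete controller, each of whose closed-loop outputs stays within $\varepsilon$ of an abstract one. Controllers are meant in the behavioral sense and may constrain the next state. That proof passes through two auxiliary state space systems and three successive refinements. We prove the result by one induction on the DAE itself, with no regularity, reachability, observability or rank assumption. Under Chen's assumptions, a substitution then recovers Chen's explicit controller. We also show that the reverse inclusion of output behaviors, which is printed in Chen's approximate theorem, is false in general, and we prove it under modified initialization conditions.
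\end{abstract}

\section{Introduction}
Models of industrial processes often couple a large number of difference equations with algebraic constraints. One way to control such a DAE system is to design a controller for a smaller model and then to refine it, that is, to turn it into a controller for the original model with the same or nearly the same outputs.

For ordinary state space systems, this is done with simulation relations. The matching of trajectories one transition at a time is treated in~\cite{tabuada}, and its approximate version in~\cite{metric}. In~\cite{hier}, the authors run the abstract system next to the plant and translate its inputs by an interface. For nondeterministic plants that are controlled only through their input, alternating simulation relations are used instead~\cite{tabuada,calbert}.

Control refinement for DAE systems is due to Chen~\cite[Theorems 11 and 16]{chen}, who works in the behavioral framework~\cite{willems}. The proof converts each DAE into a driving variable (DV) system, shows that the two are bisimilar, and transports the simulation relation by transitivity. The controller is then refined three times: from the abstract DAE to the abstract DV system, from there to the concrete DV system, and finally to the concrete DAE. The simplest proof known to us is that of~\cite{ifac}, which treats the exact case under a rank assumption and keeps all of these stages. The journal article~\cite{tac} treats the exact and the approximate case. We have not consulted its full text, so our comparisons refer to~\cite{chen,ifac}.

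In this paper, we remove the intermediate systems. The controller of~\cite{chen} already contains an equation for the next state as well as one for the input. A controller of this kind can enforce any single transition of the plant, and the simulation relation says which transition to enforce. The usual induction of~\cite{tabuada,metric} therefore applies directly to the DAE, and it settles the exact and the approximate case together. From~\cite{chen,ifac} we keep the idea of constraining the next state, the copy of the abstract closed loop inside the controller, and its initialization. No result of the cited papers is used in the proofs.

Section II fixes the definitions and the problem. Section III gives the refinement theorem. Section IV derives the explicit controller of~\cite{chen} from it and corrects an inclusion printed there. Section V concludes, and the Appendix contains the proofs.

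\subsection*{Notation}
\begin{itemize}
\item The time axis is $\mathbb{T}=\mathbb{N}_0$, and $\|\cdot\|$ is the Euclidean norm. A pair of vectors is identified with the stacked column.
\item For a set $\mathfrak{B}$ of signals, $\mathcal{E}_\varepsilon(\mathfrak{B})$ is the set of signals $y$ for which some $y'\in\mathfrak{B}$ satisfies $\|y(t)-y'(t)\|\leq\varepsilon$ for all $t$. In particular, $\mathcal{E}_0(\mathfrak{B})=\mathfrak{B}$.
\item $N^\dagger$ is the Moore--Penrose inverse of a matrix $N$, so that $NN^\dagger v=v$ for $v\in\im N$.
\end{itemize}

\section{Framework \& Problem statement}
\noindent This section recalls the definitions of~\cite{chen} that we need.

\subsection{DAE systems \& controllers}
The \emph{concrete} system is
\begin{equation}\label{dae}
\Sigma:\left\{
\begin{aligned}
Ex(t+1)&=Ax(t)+Bu(t);\\
y(t)&=Cx(t),\qquad x(0)\in X_0,
\end{aligned}\right.
\end{equation}
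where $E,A\in\mathbb{R}^{n\times n}$, $x(t)\in X\subseteq\mathbb{R}^n$, $u(t)\in U\subseteq\mathbb{R}^p$, $y(t)\in\mathbb{R}^k$ and $\emptyset\neq X_0\subseteq X$. A \emph{step} from $x\in X$ is a pair $w=(x^+,u)\in X\times U$ with $Ex^+=Ax+Bu$. Thus $(x,u)$ is a trajectory if $x(0)\in X_0$ and
\[
w(t):=(x(t+1),u(t))
\]
is a step from $x(t)$ for every $t\in\mathbb{T}$. The \emph{abstract} system $\Sigma_a$ has the same form and the same output space. Its matrices, sets and signals carry the subscript $a$.

A controller $\Sigma_c$ is a further set of laws on the signals $(x,u)$, possibly involving internal variables. The closed loop $\Sigma\times\Sigma_c$ consists of the trajectories of $\Sigma$ that obey these laws, and $\mathfrak{B}^{\mathbf y}_{\Sigma\times\Sigma_c}$ is the set of their outputs.

\begin{defn}
\textit{$\Sigma_c$ is well-posed, written $\Sigma_c\in\mathfrak{C}(\Sigma)$, if exactly one trajectory of $\Sigma\times\Sigma_c$ starts at each $x_0\in X_0$.}
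\end{defn}

\subsection{Simulation relations}
\begin{defn}\label{sim}
\textit{A set $\mathcal{R}\subseteq X_a\times X$ is a simulation relation from $\Sigma_a$ to $\Sigma$ of precision $\varepsilon\geq0$ if, for all $(x_a,x)\in\mathcal{R}$:\\
1. $\|C_ax_a-Cx\|\leq\varepsilon$;\\
2. every step $(x_a^+,u_a)$ from $x_a$ is matched by a step $(x^+,u)$ from $x$, which means that $(x_a^+,x^+)\in\mathcal{R}$.}
\end{defn}

The relation is called exact if $\varepsilon=0$. Its \emph{initialization condition} is
\begin{equation}\label{init}
\forall x_0\in X_0\ \ \exists x_{a0}\in X_{a0}:\quad (x_{a0},x_0)\in\mathcal{R}.
\end{equation}

\subsection{Problem statement}
\begin{problem}\label{prob}
\textit{Given $\Sigma_{c_a}\in\mathfrak{C}(\Sigma_a)$, find $\Sigma_c\in\mathfrak{C}(\Sigma)$ with}
\begin{equation}\label{goal}
\mathfrak{B}^{\mathbf y}_{\Sigma\times\Sigma_c}\subseteq
\mathcal{E}_\varepsilon\big(\mathfrak{B}^{\mathbf y}_{\Sigma_a\times\Sigma_{c_a}}\big).
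\end{equation}
\end{problem}

This is the approximate refinement problem~\cite[Problem 2]{chen}. For $\varepsilon=0$ it is the exact one~\cite[Problem 1]{chen}.

\section{Control refinement for DAEs}
\noindent In this section, we read a controller off the simulation relation.

\subsection{Matching maps}
Choosing a witness in (\ref{init}) for each $x_0$ gives a map $\iota:X_0\to X_{a0}$ with $(\iota(x_0),x_0)\in\mathcal{R}$. Choosing witnesses in Definition~\ref{sim} gives a \emph{matching map} $\Phi$: whenever $(x_a,x)\in\mathcal{R}$ and $w_a$ is a step from $x_a$, the value $\Phi(w_a,x_a,x)$ is a step from $x$ that matches $w_a$. The other values of $\Phi$ are arbitrary. Finally, let $L$ be a matrix with $n$ columns such that
\begin{equation}\label{ker}
\ker E\cap\ker L=\{0\}.
\end{equation}
For instance, $L=I_n$ will always do.

The controller contains a copy of $\Sigma_a\times\Sigma_{c_a}$, started at $x_a(0)=\iota(x(0))$, and imposes
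\begin{equation}\label{ctrl}
\Sigma_c:\left\{
\begin{aligned}
Lx(t+1)&=L\xi(t);\\
u(t)&=\mu(t),
\end{aligned}\right.
\end{equation}
where $(\xi(t),\mu(t)):=\Phi(w_a(t),x_a(t),x(t))$. The step $w_a(t)$ is produced by the copy, so $\xi(t)$ and $\mu(t)$ do not depend on the future of the plant.

\subsection{Main result: exact and approximate control refinement}
\begin{thm}\label{main}
\textit{Let $\mathcal{R}$ be a simulation relation from $\Sigma_a$ to $\Sigma$ of precision $\varepsilon\geq0$ that satisfies (\ref{init}), and let $\Sigma_{c_a}\in\mathfrak{C}(\Sigma_a)$. Then, for every choice of $\iota$, $\Phi$ and $L$ as above, the controller (\ref{ctrl}) is well-posed and satisfies (\ref{goal}).}
\end{thm}

The proof is in the Appendix. The abstract controller need not be linear, and nothing is assumed about the matrices. The following plant lies outside the scope of~\cite{chen,ifac}, since $\begin{bmatrix}E&-B\end{bmatrix}$ has a zero row.

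\begin{exmp}
Let $\Sigma$ be
\[
x_1(t+1)=x_2(t)+u(t),\quad 0=x_2(t),\quad y(t)=x_1(t),
\]
and let $\Sigma_a$ be $x_a(t+1)=u_a(t)$, $y_a(t)=x_a(t)$. States and inputs are unconstrained, $X_0=\mathbb{R}\times\{0\}$ and $X_{a0}=\mathbb{R}$. The relation $x=(x_a,0)$ is an exact simulation relation satisfying (\ref{init}), with matching step $\xi=(x_a^+,0)$, $\mu=u_a$. For $L=\begin{bmatrix}0&1\end{bmatrix}$, the controller (\ref{ctrl}) reads $x_2(t+1)=0$, $u(t)=u_a(t)$.
\end{exmp}

\section{Control refinement in driving variables}
\noindent The theorems of~\cite{chen} name a particular controller. We now show that it is (\ref{ctrl}) written in coordinates.

\subsection{Coordinates for steps}
Put $M:=\begin{bmatrix}E&-B\end{bmatrix}$, so that a step $w$ from $x$ satisfies $Mw=Ax$. Suppose that $M$ has full row rank. As in~\cite{chen,ifac}, choose
\begin{equation}\label{GN}
\begin{gathered}
G=\begin{bmatrix}A_d\\C_u\end{bmatrix},\qquad
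N=\begin{bmatrix}B_d\\D_u\end{bmatrix},\\
MG=A,\qquad \im N=\ker M,
\end{gathered}
\end{equation}
where $A_d$ and $B_d$ have $n$ rows. For a step $w$ from $x$ we have $w-Gx\in\ker M=\im N$, and hence
\begin{equation}\label{coord}
w=Gx+N\sigma(w,x),\quad \sigma(w,x):=N^\dagger(w-Gx).
\end{equation}
The coordinate $\sigma(w,x)$ is the driving variable; compare~\cite[(12), (17)]{ifac}. Define $M_a,G_a,N_a,\sigma_a$ in the same way for $\Sigma_a$.

An \emph{interface} is a map $\mathcal{F}$ with the following property: whenever $(x_a,x)\in\mathcal{R}$ and $G_ax_a+N_as_a$ is a step from $x_a$, the vector $Gx+N\mathcal{F}(s_a,x_a,x)$ is a step from $x$ that matches it. Together with (\ref{init}), this is~\cite[Definition 13]{chen} written out for the driving variables.

\subsection{Main result: the explicit controller}
The systems in~\cite{chen} are \emph{regular}, meaning that $\lambda E-A$ is invertible for some real $\lambda$. They are also \emph{reachable}, meaning that every point of $\mathbb{R}^n$ lies on a solution of the state equation that is defined on $\mathbb{T}$ and starts at $0$.

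\begin{thm}\label{explicit}
\textit{Let $\mathcal{R}$, $\iota$ and $\Sigma_{c_a}$ be as in Theorem~\ref{main}. Assume that $M$ and $M_a$ have full row rank, which is the case if $\Sigma$ and $\Sigma_a$ are regular and reachable. Then an interface exists. For every interface $\mathcal{F}$, the controller formed by a copy of $\Sigma_a\times\Sigma_{c_a}$ started at $\iota(x(0))$ and by}
\begin{equation}\label{chenctrl}
\Sigma_c:\left\{
\begin{aligned}
B_d^Tx(t+1)&=B_d^TA_dx(t)+B_d^TB_ds(t);\\
u(t)&=C_ux(t)+D_us(t),
\end{aligned}\right.
\end{equation}
\textit{with $s(t)=\mathcal{F}\big(\sigma_a(w_a(t),x_a(t)),x_a(t),x(t)\big)$, is well-posed and satisfies (\ref{goal}).}
\end{thm}

The proof is in the Appendix.

\begin{rem}
In~\cite{chen} the abstract closed loop is linear, with $w_a(t)=(\mathcal{A}_ax_a(t),\mathcal{B}_ax_a(t))$. The first argument of $\mathcal{F}$ is written there as $\mathcal{T}(x_a)=(W_1\mathcal{A}_a+W_2\mathcal{B}_a+W_3)x_a$, where
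\[
\begin{bmatrix}W_1&W_2&W_3\end{bmatrix}
=V\bar{\Sigma}^{-1}U_q^T\begin{bmatrix}I&-G_a\end{bmatrix}
\]
and $N_a=U_q\bar{\Sigma}V^T$ is a reduced singular value decomposition. Since $V\bar{\Sigma}^{-1}U_q^T=N_a^\dagger$, we have $\mathcal{T}(x_a(t))=\sigma_a(w_a(t),x_a(t))$. So (\ref{chenctrl}) is exactly the controller of~\cite[Theorems 11 and 16]{chen}. For $\varepsilon=0$, Theorem~\ref{explicit} gives the first of these theorems. For general $\varepsilon$ it gives the second, with refinement as defined in~\cite[Definition 5 and Problem 2]{chen}.
\end{rem}

\subsection{The reverse inclusion}
Although~\cite{chen} defines approximate refinement by (\ref{goal}), its Theorem 16 displays the inclusion
\begin{equation}\label{rev}
\mathfrak{B}^{\mathbf y}_{\Sigma_a\times\Sigma_{c_a}}\subseteq
\mathcal{E}_\varepsilon\big(\mathfrak{B}^{\mathbf y}_{\Sigma\times\Sigma_c}\big).
\end{equation}
Under the hypotheses stated there, (\ref{rev}) can fail for every $\Sigma_c$.

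\begin{exmp}
Let both systems be $x(t+1)=u(t)$, $y(t)=x(t)$ on $\mathbb{R}$, with $X_0=\{0\}$ and $X_{a0}=\mathbb{R}$. They are regular, reachable and observable. Equality is a simulation relation of any precision $\varepsilon$ and satisfies (\ref{init}), and the controller $u_a=0$ is well-posed. One abstract closed-loop output starts at $\varepsilon+1$, whereas all concrete outputs start at $0$. Hence (\ref{rev}) fails.
\end{exmp}

The obstruction lies in the initialization, and it can be removed as follows.

\begin{cor}\label{both}
\textit{In Theorem~\ref{main} or~\ref{explicit}, suppose also that every $x_{a0}\in X_{a0}$ is related to some $x_0\in X_0$. Replace the law $x_a(0)=\iota(x(0))$ by $(x_a(0),x(0))\in\mathcal{R}$. Then each related pair of initial states has exactly one continuation, and both (\ref{goal}) and (\ref{rev}) hold. For $\varepsilon=0$, the two closed loops have the same output behavior.}
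\end{cor}

Here uniqueness refers to the pair $(x_a(0),x(0))$ and not to $x(0)$ alone.

\section{Conclusions}
\noindent A behavioral controller can enforce any chosen step of a linear DAE. Given a simulation relation that satisfies the initialization condition, exact and approximate control refinement therefore follow from one induction. Auxiliary systems, bisimilarity, transitivity, the Weierstrass form and rank tests for well-posedness are not needed. Driving variables enter only as coordinates for a step. They remain useful for computing abstractions and interfaces, as in~\cite{chen}, which is a task we have not addressed.

\begin{thebibliography}{9}

\bibitem{calbert}
J.~Calbert, A.~Girard, and R.~M. Jungers.
\newblock Characterizing simulation relations through control architectures in abstraction-based control.
\newblock {\em Automatica}, 190:113040, 2026.

\bibitem{chen}
F.~Chen.
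\newblock Control refinement for DAE systems: A behavioral approach via simulation relations.
\newblock arXiv:1703.04822, 2017.

\bibitem{ifac}
F.~Chen, S.~Haesaert, A.~Abate, and S.~Weiland.
\newblock Control refinement for discrete-time descriptor systems: a behavioural approach via simulation relations.
\newblock {\em IFAC-PapersOnLine}, 50(1):15822--15827, 2017. Numbering as in arXiv:1704.01672.

\bibitem{metric}
A.~Girard and G.~J. Pappas.
\newblock Approximation metrics for discrete and continuous systems.
\newblock {\em IEEE Transactions on Automatic Control}, 52(5):782--798, 2007.

\bibitem{hier}
A.~Girard and G.~J. Pappas.
\newblock Hierarchical control system design using approximate simulation.
\newblock {\em Automatica}, 45(2):566--571, 2009.

\bibitem{tac}
S.~Haesaert, F.~Chen, A.~Abate, and S.~Weiland.
\newblock Formal control synthesis via simulation relations and behavioral theory for discrete-time descriptor systems.
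\newblock {\em IEEE Transactions on Automatic Control}, 66(3):1024--1039, 2021.

\bibitem{willems}
J.~W. Polderman and J.~C. Willems.
\newblock {\em Introduction to Mathematical Systems Theory: A Behavioral Approach}.
\newblock Springer, 1998.

\bibitem{tabuada}
P.~Tabuada.
\newblock {\em Verification and Control of Hybrid Systems: A Symbolic Approach}.
\newblock Springer, 2009.

\end{thebibliography}

\appendices
\section{\textbf{Proofs}}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
Fix $x(0)\in X_0$. Then $(x_a(0),x(0))\in\mathcal{R}$, and $x_a(0)$ determines one abstract trajectory because $\Sigma_{c_a}$ is well-posed.

Suppose that $(x_a(t),x(t))\in\mathcal{R}$, and regard (\ref{dae}) and (\ref{ctrl}) at time $t$ as equations for $(x(t+1),u(t))\in X\times U$. The pair $(\xi(t),\mu(t))$ is a solution, since it is a step from $x(t)$. Any solution has $u(t)=\mu(t)$, so that $x(t+1)-\xi(t)$ lies in $\ker E\cap\ker L=\{0\}$. The solution is therefore unique. As it matches $w_a(t)$, we get $(x_a(t+1),x(t+1))\in\mathcal{R}$.

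By induction, exactly one closed-loop trajectory starts at $x(0)$, and $(x_a(t),x(t))\in\mathcal{R}$ for all $t$. Hence $\|y_a(t)-y(t)\|\leq\varepsilon$ for all $t$, which gives (\ref{goal}).
\end{proof}

\subsection{Proof of Theorem \ref{explicit}}
\begin{proof}
If $\Sigma$ is reachable, every $x\in\mathbb{R}^n$ lies on a solution, so $Ax\in\im M$. As $\im E\subseteq\im M$, it follows that $\im(\lambda E-A)\subseteq\im M$. If $\Sigma$ is also regular, $M$ thus has full row rank. The same holds for $\Sigma_a$.

By (\ref{coord}), any matching map $\Phi$ yields the interface
\[
\mathcal{F}(s_a,x_a,x):=\sigma\big(\Phi(G_ax_a+N_as_a,x_a,x),x\big).
\]
Conversely, by (\ref{coord}) for $\Sigma_a$, any interface $\mathcal{F}$ yields the matching map
\[
\Phi(w_a,x_a,x):=Gx+N\mathcal{F}\big(\sigma_a(w_a,x_a),x_a,x\big).
\]
With this $\Phi$ and $L=B_d^T$, the controller (\ref{ctrl}) is (\ref{chenctrl}). To apply Theorem~\ref{main}, it remains to check (\ref{ker}). If $Ev=0$ and $B_d^Tv=0$, then $(v,0)$ lies both in $\ker M=\im N$ and in $\ker N^T=(\im N)^\perp$. Hence $v=0$.
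\end{proof}

\subsection{Proof of Corollary \ref{both}}
\begin{proof}
The proof of Theorem~\ref{main} uses $\iota$ only to supply a related pair in $X_{a0}\times X_0$. So every such pair has exactly one continuation, along which $\|y_a(t)-y(t)\|\leq\varepsilon$. This gives (\ref{goal}). Each abstract closed-loop trajectory is determined by its initial state, which by assumption belongs to such a pair. This gives (\ref{rev}).
\end{proof}

\end{document}
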